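# INFERENCE BEYOND THE LIMIT OF PREDICTION IN LARGE-SCALE PARTIALLY FUNCTIONAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many functional predictors can be adjusted for before testing becomes impossible in a partially functional linear model. The errors are heterogeneous, no decay rate is imposed on the variances of the basis scores, and the standardized design has an unknown covariance with bounded condition number. With $q$ relevant curves of Sobolev smoothness $\delta$, consistent prediction requires $q=o(n^{(2\delta+1)/(2\delta+2)})$. We show that testing and variable selection remain possible beyond this limit, up to a factor $\exp[\{\tau+o(1)\}(\log n)^{1/2}]$ and no further. The constant $\tau$ is found exactly, both without sparsity and with exponentially many candidate curves. These thresholds follow from matching bounds on the minimax separation rate. The upper bound uses a multilevel Chebyshev iteration that is accurate in every coordinate, even when every estimator has diverging prediction risk. The lower bound hides a chain of confounders in the curves and applies information percolation.

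**Key words and phrases:** Chebyshev iteration, high dimensions, information percolation, minimax testing, unknown covariance.

## 1. Introduction

A functional linear model explains a scalar response through the integral of a random curve against an unknown regression function. When many curves and scalar covariates are recorded on each subject, it becomes

$$
Y_i=\sum_{j=1}^{p}\int_0^1X_{ij}(t)\beta_j(t)\,dt+\sum_{l=1}^{d}Z_{il}\gamma_l+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}
$$

Building on Kong et al. (2016) and Xue and Yao (2021), Xue and Yao (2024) constructed a test for any subset of the $\beta_j$ and $\gamma_l$. They allow heterogeneous errors, impose no eigenvalue decay rate, and stress that the estimated regression functions need not be consistent in $L^2$.

Their fit is nevertheless consistent for prediction. They also assume that the regression of the tested scores on the remaining ones is sparse. With their recommended tuning, the number $q$ of relevant curves must be $o(n^{7/36})$. Two questions therefore remain. Can a predictor be tested when even consistent prediction is impossible? And how large can $q$ be before all tests fail?

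We answer both questions, with no sparsity assumption on the dependence between predictors. Let the regression functions have smoothness $\delta$, and let the covariance of the standardized design have spectrum in $[\kappa_-,\kappa_+]$. Put

$$
\nu=2\delta+1,\qquad \Gamma=\log\frac{\sqrt{\kappa_+}+\sqrt{\kappa_-}}{\sqrt{\kappa_+}-\sqrt{\kappa_-}},\qquad a_n=\frac{q^{\delta+1}}{n^{\delta+1/2}}. \tag{1.2}
$$

We consider two regimes:

- In the dense regime (D), $p=q$, and we set $h_n=1$.
- In the sparse regime (S), the relevant curves are hidden among $p\ge n^3$ candidates, and we set $h_n=q\log p$.

Over a polynomial range of $q$, and until it reaches constant order, the smallest detectable standardized coefficient is

$$
a_n\exp\Big[-\{1+o(1)\}\big\{\nu\,\Gamma\log(na_n^2/h_n)\big\}^{1/2}\Big]. \tag{1.3}
$$

Consistent prediction is impossible once $a_n\ge1$. By (1.3), testing survives for values of $q$ that exceed this limit by more than any power of $\log n$, but by less than any power of $n$. The eigenvalue bounds, which usually affect only constants, determine how far it survives.

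For sparse regression with unknown covariance, Cai and Guo (2017) and Xie and Huang (2026) study optimal inference on linear functionals. Mitra and Zhang (2016) and Yang, Guo and Zhu (2024) test groups of coefficients. These works have fewer nonzero nuisance coefficients than observations. Bradic, Fan and Zhu (2022) allow dense coefficients and obtain positive results when a row of the precision matrix is sparse. Lundborg, Shah and Peters (2022) show that conditional independence of Gaussian curves is untestable without restrictions, and give a test that relies on vanishing prediction errors.

The closest idea is due to Kong and Valiant (2018). They estimate the explained variance from fewer observations than dimensions, by approximating the inverse covariance with a polynomial. Trading resolution against the order of an unbiased estimator also appears in Robins et al. (2008). Here the dimension is infinite, and we obtain the constant in (1.3) by letting the resolution change at the right speed in both bounds. To our knowledge, the rate (1.3) and the resulting thresholds are new.

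We borrow several tools. Our iteration is a stochastic relative of cascadic multigrid (Bornemann and Deuflhard (1996)). The comparison of supports follows ideas of Cai and Low (2004) and Goldenshluger and Lepski (2011). Tridiagonal matrices are the classical hard instances for gradient methods (Nesterov (2004)), and we bound their inverses as in Demko, Moss and Smith (1984). Information percolation on graphs is due to Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020).

Section 2 presents the estimator. Section 3 gives the test, the lower bound and the thresholds. The conditions are in Appendix A and the algorithm is in Appendix B. All proofs are in the Supplementary Material that follows the appendices.

## 2. Model Estimation Using Multilevel Chebyshev Iteration

Fix an orthonormal basis $\{b_k\}$ of $L^2[0,1]$. Write $X_{ij}=\sum_k\theta_{ijk}b_k$, $\beta_j=\sum_k\eta_{jk}b_k$ and $\omega_{jk}=E\theta_{ijk}^2>0$. Let $G_i$ list all $\omega_{jk}^{-1/2}\theta_{ijk}$ and $Z_{il}$. Let $\psi$ list the corresponding coefficients $\psi_{jk}=\omega_{jk}^{1/2}\eta_{jk}$ and $\gamma_l$. Then

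$$
Y_i=G_i^\top\psi+\epsilon_i,\qquad \Sigma=E(G_iG_i^\top).
$$

The excess prediction error of an estimator $\hat\psi$ is comparable to $\|\hat\psi-\psi\|_2^2$. Let $\mathcal M_n$ be the class of models satisfying (A1)–(A2), and define

$$
H_n=\log(na_n^2/h_n),\qquad E_n=(\nu\Gamma H_n)^{1/2},\qquad r_n(u)=a_ne^{-uE_n}.
$$

The following heuristic explains the construction. Least squares can fit about $n/q$ scores per curve. The omitted part of $\psi$ can then have norm $a_n$, and it biases any coefficient whose variable is correlated with it.

To reduce this bias, we take gradient steps in $An$ coordinates with $A>1$, using fresh observations at each step. With Chebyshev step sizes, the mean error shrinks by about $e^{-\Gamma}$ per step, while the squared norm of the random error may grow by a factor $A$. The variance added to any single coordinate, however, is only about $1/n$ times that squared norm.

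At step $s$ it suffices to truncate with error $a_ne^{-\Gamma s}$, which requires $A=e^{2\Gamma s/\nu}$. After $s$ steps, a coordinate therefore has variance about $e^{\Gamma s^2/\nu}/n$. Searching over supports multiplies this by $h_n$. Balancing variance and squared bias gives $\Gamma s\approx E_n$.

**Theorem 1.** *Assume* (A3.1)–(A3.2) *and fix $\zeta\in(0,1)$. The estimator $\hat\psi$ of Algorithm 1 satisfies*

$$
\sup_{P\in\mathcal M_n}P\big\{\|\hat\psi-\psi\|_\infty>r_n(1-\zeta)/3\big\}\to0.
$$

In regime (D), the algorithm consists of one least squares fit and $O\{(\log n)^{1/2}\}$ gradient steps. In regime (S), it also searches over supports and does not run in polynomial time. It uses $\delta$, $\kappa_\pm$ and $q$, but neither $\Sigma$ nor the $\omega_{jk}$.

## 3. Inference on General Hypothesis and Its Limits

Let $\mathcal H$ be a nonempty set of predictors, functional or scalar, and let $\psi_{\mathcal H}$ collect their coefficients. We test

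$$
H_0:\psi_{\mathcal H}=0\qquad\text{vs.}\qquad H_a(\rho):\|\psi_{\mathcal H}\|_\infty\ge\rho. \tag{3.1}
$$

The null is the general hypothesis of Xue and Yao (2024). The *risk* of a test is the sum of its largest type I and type II error probabilities over $\mathcal M_n$.

**Theorem 2.** *Under the assumptions of Theorem 1, the region $\{\psi:\|\hat\psi-\psi\|_\infty\le r_n(1-\zeta)/3\}$ has coverage tending to one uniformly over $\mathcal M_n$. The test that rejects when $\|\hat\psi_{\mathcal H}\|_\infty>r_n(1-\zeta)/2$ has risk tending to zero against $H_a\{r_n(1-\zeta)\}$, uniformly in $\mathcal H$.*

This test is conservative: its size tends to zero. The next theorem shows that no test, however calibrated, improves the constant in the exponent.

**Theorem 3.** *Assume* (A3) *and fix $\zeta>0$. Suppose that $\mathcal H$ contains at most half of the curves. Then the smallest risk of any test against*

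$$
H_a\big[\min\{1/2,\ r_n(1+\zeta)\}\big]
$$

*tends to one. This holds even for Gaussian designs with independent standard normal errors.*

Theorems 2 and 3 together give (1.3). They cover a single scalar coefficient, a single curve and large mixed subsets alike.

We now locate the points at which the different tasks become impossible. Define the *strength* of a predictor as the $\ell_2$-norm of its block of $\psi$. This is comparable to the standard deviation of its contribution to $Y_i$.

**Theorem 4.** *For a fixed $\tau>0$, let*

$$
q=\big\lfloor n^{(2\delta+1)/(2\delta+2)}\exp\{\tau(\log n)^{1/2}\}\big\rfloor .
$$

*Assume* (A3.1)*. In regime* (S)*, suppose that $\log p=n^{b+o(1)}$ with $0\le b<1/(2\delta+2)$. Put*

$$
\tau_D=\frac{\{(2\delta+1)\Gamma\}^{1/2}}{\delta+1},\qquad \tau_S=\tau_D\Big(\frac1{2\delta+2}-b\Big)^{1/2},
$$

*and let $\tau_*$ be $\tau_D$ or $\tau_S$ according to the regime.*

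1) *(Prediction.) For every $\tau>0$, $\inf_{\tilde\psi}\sup_{\mathcal M_n}E\|\tilde\psi-\psi\|_2^2\to\infty$.*

2) *(Testing.) Fix $\rho\in(0,1/2]$, and consider the alternative that some predictor in $\mathcal H$ has strength at least $\rho$. If $\tau<\tau_*$, some test has risk tending to zero. If $\tau>\tau_*$ and $\mathcal H$ is as in Theorem 3, the smallest risk tends to one.*

3) *(Selection.) Consider regime* (D)*, or regime* (S) *with $b=0$. Restrict $\mathcal M_n$ to models in which every relevant predictor has strength at least $1/4$. If $\tau<\tau_D$, the relevant set can be recovered exactly, with probability tending to one uniformly. If $\tau>\tau_D$, every selector has worst-case error probability at least $1/2-o(1)$.*

For example, take $\delta=1$, $[\kappa_-,\kappa_+]=[1/2,2]$ and $b=0$. Consistent prediction is impossible from $q=n^{3/4}$ onward, and $\tau_D=2\tau_S=(3\log3)^{1/2}/2$.

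The barrier comes from not knowing the covariance. If $\Sigma$ and the $\omega_{jk}$ were known, one could use $n^{-1}\sum_i\Sigma^{-1}G_iY_i$, restricted to $k\le n^{1/\delta}$. By Bernstein's inequality, it is consistent in sup-norm whenever $q\log(pn)=o(n)$.

The results are asymptotic, and we make no claim about moderate sample sizes. We also leave open whether $\tau_S$ can be attained in polynomial time.

## Appendix

## A. Conditions on the Model

The constants $\delta>0$, $0<\kappa_-<1<\kappa_+$ and $K\ge\kappa_+$ are fixed. The dimensions $p$, $d$ and $q$ depend on $n$.

**Condition A1.** The pairs $(G_i,\epsilon_i)$ are independent, and the $G_i$ are identically distributed. For all $u\in\ell_2$ and $t\in\mathbb R$,

$$
E\exp(u^\top G_i)\le\exp(K\|u\|_2^2/2),\qquad E\{\exp(t\epsilon_i)\mid G_i\}\le\exp(Kt^2/2).
$$

The error law may thus depend on both the subject and the predictors. We assume joint sub-Gaussianity of the design, whereas Xue and Yao (2024) assume it for the coordinates and certain linear combinations.

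**Condition A2.**

(A2.1) $\sum_k\omega_{jk}\le K$ for every $j$.

(A2.2) $\sum_kk^{2\delta}\eta_{jk}^2\le K$ for every $j$, and $\|\gamma\|_\infty\le K$.

(A2.3) The spectrum of $\Sigma$ lies in $[\kappa_-,\kappa_+]$.

(A2.4) At most $q$ of the $\beta_j$ and at most $q$ of the $\gamma_l$ are nonzero.

Parts (A2.1)–(A2.3) are Condition A2 of Xue and Yao (2024), stated for the untruncated design.

**Condition A3.**

(A3.1) We have $d\le p$, and either (D) $p=q$ and $h_n=1$, or (S) $p\ge n^3$ and $h_n=q\log p$.

(A3.2) $a_n\le n^{o(1)}$, and $na_n^2/h_n\ge n^{c_*}$ for some $c_*>0$.

(A3.3) In regime (S), $h_n\le na_n^4$.

In regime (D), this covers $n^{\delta/(\delta+1)+c}\le q\le n^{(2\delta+1)/(2\delta+2)+o(1)}$ for any $c>0$. In regime (S) with $\log p=n^{o(1)}$, the lower end becomes $n^{(4\delta+1)/(4\delta+3)+c}$. Note that (A3.2) implies $E_n\asymp(\log n)^{1/2}$.

## B. Step Sizes and Algorithm

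Let $\mathsf T_J$ be the Chebyshev polynomial of degree $J$. Define the step sizes $\alpha_1,\dots,\alpha_J$ by

$$
Q_J(x)=\mathsf T_J\Big(\frac{\kappa_++\kappa_--2x}{\kappa_+-\kappa_-}\Big)\Big/\mathsf T_J\Big(\frac{\kappa_++\kappa_-}{\kappa_+-\kappa_-}\Big)=\prod_{s=1}^J(1-\alpha_sx).
$$

The denominator equals $\cosh(\Gamma J)$. Hence

$$
\max_{\kappa_-\le x\le\kappa_+}|Q_J(x)|\le2e^{-\Gamma J},\qquad 0<\alpha_s\le1/\kappa_-. \tag{B.1}
$$

Fix an integer $J$ with $\zeta\Gamma J\ge2\log6$, and put

$$
\Delta=(1-\zeta/2)\Gamma J,\qquad L=\lceil E_n/(\Gamma J)\rceil,\qquad \lambda_\ell=(q\log n/n)^{\nu}e^{-2\Delta\ell}.
$$

In regime (S), a *candidate* is a set of at most $q$ curves and at most $q$ scalars. In regime (D), the only candidate is the set of all predictors.

**Algorithm 1**

(i) Split the sample into $JL+2$ folds of size $m=\lfloor n/(JL+2)\rfloor$.

(ii) On the first fold, compute the mean squares $\hat\omega_{jk}$ of the scores with $k\le n^{1/\delta}$. Use them to standardize these scores in the other folds.

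(iii) For each union $T$ of two candidates and each $0\le\ell\le L$, form an index set $I_\ell$. It contains the scalars in $T$, and all $(j,k)$ with $j\in T$, $k\le n^{1/\delta}$ and $k^{-2\delta}\hat\omega_{jk}\ge\lambda_\ell$. Let $P_\ell$ be the coordinate projection onto $I_\ell$.

(iv) Initialize $\tilde\psi$ by least squares on the coordinates $I_0$, using the second fold.

(v) For $\ell=1,\dots,L$, and within each $\ell$ for $s=1,\dots,J$, take an unused fold $(\mathbf G,\mathbf Y)$ and update

$$
\tilde\psi\leftarrow\tilde\psi+\alpha_sm^{-1}P_\ell\mathbf G^\top(\mathbf Y-\mathbf G\tilde\psi).
$$

Call the result $\hat\psi(T)$.

(vi) Choose a candidate $\hat S$ minimizing $\max_{S'}\|\hat\psi(S\cup S')-\hat\psi(S)\|_\infty$ over $S$, where $S'$ ranges over the candidates. Return $\hat\psi=\hat\psi(\hat S)$.

## Supplementary Material

Throughout, $n$ is large. The positive constants $c$ and $C$ depend only on the constants in the conditions and on $\zeta$. Unmarked norms are Euclidean or operator norms.

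### S1. Auxiliary Lemmas

**Lemma 1.** *For $\lambda>0$, let $A_j(\lambda)=\{k:k^{-2\delta}\omega_{jk}\ge\lambda\}$. Then*

$$
|A_j(\lambda)|\le(K+1)\lambda^{-1/\nu},\qquad\sum_{k\notin A_j(\lambda)}\psi_{jk}^2\le K\lambda,\qquad\|\psi_j\|_2\le C\|\psi_j\|_\infty^{\nu/(\nu+1)}.
$$

*Proof.* An element $k>\lambda^{-1/\nu}$ of $A_j(\lambda)$ has $\omega_{jk}\ge\lambda^{1/\nu}$, so there are at most $K\lambda^{-1/\nu}$ such elements. Outside $A_j(\lambda)$, we have $\psi_{jk}^2\le\lambda k^{2\delta}\eta_{jk}^2$. The last claim follows from the first two with $\lambda=\|\psi_j\|_\infty^{2\nu/(\nu+1)}$. ∎

**Lemma 2.** *Let $(\mathbf G,\boldsymbol\epsilon)$ be a fold of size $m$. Fix a finite index set $I$, vectors $u,e\in\ell_2$, and $1\le x\le m$. With probability at least $1-Ce^{-x}$,*

$$
\|m^{-1}\mathbf G_I^\top\mathbf G_I-\Sigma_{II}\|\le C\Big\{\Big(\frac{|I|+x}m\Big)^{1/2}+\frac{|I|+x}m\Big\},\qquad\|\mathbf Ge\|\le Cm^{1/2}\|e\|,\qquad\|\boldsymbol\epsilon\|\le Cm^{1/2},
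$$

$$
\big|u^\top\{m^{-1}\mathbf G^\top(\boldsymbol\epsilon-\mathbf Ge)+\Sigma e\}\big|\le C\|u\|(1+\|e\|)(x/m)^{1/2}.
$$

*Proof.* Products of sub-Gaussian variables are subexponential, and $E(\epsilon_i\mid G_i)=0$. The last three bounds are therefore instances of Bernstein's inequality. The first follows by applying that inequality on a $1/4$-net of the unit sphere of size at most $9^{|I|}$; see Vershynin (2018, Sections 2.8 and 4.6). ∎

For the next lemma, take a finite graph with a spin $\sigma_x\in\{\pm1\}$ at each vertex. The spins on a set $\partial$ are fixed and known. The others are independent and uniform. For each edge $e=xy$, we observe $\mu_e\sigma_x\sigma_y$ plus independent standard normal noise, where $\mu_e$ is known.

The *weight* of a path is the product of $\mu_e^2$ over its edges. Let $w(x,y)$ be the total weight of the self-avoiding paths from $x$ to $y$ that avoid $\partial$. Let $w(x,\partial)$ be the total weight of the self-avoiding paths from $x$ that end on first reaching $\partial$.

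**Lemma 3.** *Let $U$ be disjoint from $\partial$, and put $\sigma_U=\prod_{x\in U}\sigma_x$. Then*

$$
E\big[\{E(\sigma_U\mid\text{data})\}^2\big]\le\sum_\pi\ \prod_{\{x\}\in\pi}w(x,\partial)\prod_{\{x,y\}\in\pi}w(x,y),
$$

*where $\pi$ ranges over the partitions of $U$ into singletons and pairs.*

The comparison with erasures in the proof is the information-percolation argument. The pairing form resembles the inequality of Newman (1975) for ferromagnets.

*Proof.* Condition on all observations except the one on $e=xy$. Let $V=\sigma_x\sigma_y$, and let $\varpi$ be the conditional probability that $V=1$. Write $f_\pm$ for the $N(\pm\mu_e,1)$ densities and $O_e$ for the remaining observation. For $0<\varpi<1$,

$$
\frac{\operatorname{var}\{E(V\mid O_e)\}}{\operatorname{var}(V)}=\int\frac{\varpi(1-\varpi)(f_+-f_-)^2}{\varpi f_++(1-\varpi)f_-}\le\int(f_+^{1/2}-f_-^{1/2})^2\le\mu_e^2 .
$$

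The first inequality uses $\varpi(1-\varpi)(f_+^{1/2}+f_-^{1/2})^2\le\varpi f_++(1-\varpi)f_-$. The ratio is also at most one.

Now replace $O_e$ by an observation that reveals $V$ with probability $\min(1,\mu_e^2)$ and is otherwise erased. For this observation, the ratio equals $\min(1,\mu_e^2)$. The conditional mean of $\sigma_U$ given $V$ is affine in $V$, so the replacement cannot decrease the left side of the lemma. Replace all edges in turn, and call the unerased edges open.

Suppose that an open component disjoint from $\partial$ contains an odd number of vertices of $U$. Flipping that component shows that the conditional mean of $\sigma_U$ is zero.

Otherwise, the vertices of $U$ can be joined by open paths, either in pairs avoiding $\partial$ or singly to $\partial$. Choose such a system of least total length. Its paths are edge-disjoint. Indeed, if two shared an edge, we could delete both copies, reconnect the pieces at its endpoints, and discard loops and any piece from $\partial$ to $\partial$. This would shorten the system. A union bound over edge-disjoint systems proves the claim. ∎

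### S2. Proofs of Theorems 1 and 2

**Step 1: standardization.** We have $JL=E_n/\Gamma+O(1)$ and $m\asymp n/(\log n)^{1/2}$. By Bernstein's inequality, with probability tending to one,

$$
\max_{j\le p,\ k\le n^{1/\delta}}|\hat\omega_{jk}/\omega_{jk}-1|\le C\{\log(pn)/m\}^{1/2}\le a_nn^{-c_*/2+o(1)}.
$$

Condition on a first fold with this property. Standardizing by $\hat\omega$ changes $\psi$ by $o\{r_n(1)\}$ in sup-norm. We may therefore let $G_i$, $\psi$ and $\Sigma$ denote the restandardized quantities. Lemma 2 still applies.

The spectrum of $\Sigma$ is now within $o(1)$ of $[\kappa_-,\kappa_+]$. Since $J$ is fixed, on this enlarged interval

$$
|Q_J|\le3e^{-\Gamma J}\le e^{-\Delta}/2. \tag{S.1}
$$

Fix $T$ containing all relevant predictors. Because $\lambda_L\ge n^{-o(1)}a_n^2/q\ge n^{-2}$, the indices retained for a curve $j\in T$ at level $\ell$ include $A_j(2K\lambda_\ell)$. They are also contained in $A_j(\lambda_\ell/2)$. Put $\bar a=(q\lambda_0)^{1/2}=a_n(\log n)^{\nu/2}$. Lemma 1 gives

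$$
|I_\ell|\le C\frac n{\log n}e^{2\Delta\ell/\nu},\qquad\|\psi-P_\ell\psi\|\le C\bar ae^{-\Delta\ell}. \tag{S.2}
$$

Let $x$ be $3\log n$ plus the logarithm of the number of sets $T$. Then $x\le h_nn^{o(1)}$, and so $x=o(m)$. For each $T$, we use $n^{1+o(1)}$ bounds below, each failing with conditional probability at most $Ce^{-x}$. They therefore hold simultaneously for all $T$ under consideration, with probability tending to one.

**Step 2: the initial fit.** Since $|I_0|+x=o(m)$, Lemma 2 gives $\|\mathbf G_{I_0}^{+}\|\le Cm^{-1/2}$, where $+$ denotes the pseudoinverse. The initial error is $\bar e_0+\xi_0$, where

$$
\bar e_0=\mathbf G_{I_0}^+\mathbf G(\psi-P_0\psi)-(\psi-P_0\psi),\qquad\xi_0=\mathbf G_{I_0}^+\boldsymbol\epsilon .
$$

By Lemma 2, $\|\bar e_0\|\le C\bar a$ and $\|\xi_0\|\le C$. For any fixed $u$, the conditional sub-Gaussianity of the errors gives

$$
|u^\top\xi_0|\le C\|u\|(x/m)^{1/2}. \tag{S.3}
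$$

An update at level $\ell$ changes the error $e=\tilde\psi-\psi$ to

$$
(I-\alpha_sP_\ell\Sigma)e+\xi,\qquad\xi=\alpha_sP_\ell\{m^{-1}\mathbf G^\top(\boldsymbol\epsilon-\mathbf Ge)+\Sigma e\}.
$$

Write $\xi_t$ for the noise term of update $t$. Unrolling the recursion gives

$$
\hat\psi(T)-\psi=\bar e_L+\sum_{t=0}^{JL}B_t\xi_t,\qquad\bar e_\ell=Q_J(P_\ell\Sigma)\bar e_{\ell-1}. \tag{S.4}
$$

The operators $B_t$ are nonrandom given the first fold, and $\|B_t\|\le C^{JL}=n^{o(1)}$.

**Step 3: the bias.** Use the inner product $u^\top\Sigma v$, with norm $\|\cdot\|_\Sigma$. On the range of $P_\ell$, the operator $P_\ell\Sigma$ is self-adjoint, and its spectrum lies in the interval of (S.1). On the orthogonal complement it vanishes, so $Q_J(P_\ell\Sigma)$ is the identity there.

By induction, $\bar e_{\ell-1}+\psi$ is supported on $I_{\ell-1}\subset I_\ell$. The distance from $\bar e_{\ell-1}$ to the range of $P_\ell$ is therefore at most $\|\psi-P_\ell\psi\|_\Sigma$. It follows that

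$$
\|\bar e_\ell\|_\Sigma\le\tfrac12e^{-\Delta}\|\bar e_{\ell-1}\|_\Sigma+C\bar ae^{-\Delta\ell}.
$$

Consequently,

$$
\|\bar e_L\|\le C\bar ae^{-\Delta L}\le Ca_n(\log n)^{\nu/2}e^{-(1-\zeta/2)E_n}=o\{r_n(1-\zeta)\}.
$$

**Step 4: the noise.** Each fold is independent of the current error $e$. By Lemma 2 and (S.2), an update at level $\ell$ has norm at most

$$
Cm^{-1}\|\mathbf G_{I_\ell}\|\,\|\boldsymbol\epsilon-\mathbf Ge\|\le Ce^{\Delta\ell/\nu}(1+\|e\|).
$$

Thus, throughout the iteration,

$$
(1+\|e\|)^2\le C^{JL}(1+\bar a)^2\exp\{J\Delta L(L+1)/\nu\}=n^{o(1)}e^{(1-\zeta/2)H_n}.
$$

Here we used $a_n\le n^{o(1)}$ and $\Gamma(JL)^2/\nu=H_n+O(E_n)$.

The sum in (S.4) is supported on $I_L$. For each coordinate in $I_L$, apply (S.3) to $\xi_0$ and the last bound of Lemma 2 to every other $\xi_t$. The directions involved are nonrandom and have norm at most $n^{o(1)}$. Hence

$$
\Big\|\sum_tB_t\xi_t\Big\|_\infty^2\le n^{o(1)}\frac{h_n}ne^{(1-\zeta/2)H_n}=n^{o(1)}a_n^2e^{-\zeta H_n/2}=o\{r_n(1)^2\}.
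$$

**Step 5: the support.** We have shown that $\|\hat\psi(T)-\psi\|_\infty\le\varrho=o\{r_n(1-\zeta)\}$ for all $T$ containing the relevant predictors.

Let $S_0$ be a candidate containing them. Its criterion in (vi) is at most $2\varrho$, so the same is true of $\hat S$. Therefore,

$$
\|\hat\psi(\hat S)-\psi\|_\infty\le\|\hat\psi(\hat S)-\hat\psi(\hat S\cup S_0)\|_\infty+\|\hat\psi(\hat S\cup S_0)-\psi\|_\infty\le3\varrho .
$$

This proves Theorem 1. Theorem 2 follows from the triangle inequality. ∎

### S3. Proof of Theorem 3

We construct two priors, indexed by a sign $\sigma$, whose data laws are at total variation distance $o(1)$.

**Step 1: a chain of confounders.** Choose $\kappa_-<\kappa_1<1<\kappa_2<\kappa_+$, and define $\Gamma'$ from $\kappa_1,\kappa_2$ as in (1.2). Make the choice so that $\Gamma'\le(1+\zeta/2)\Gamma$. Put $c_0=(\kappa_2-\kappa_1)^{1/2}/2$, and fix $c_1\in(0,1)$ with $c_0c_1<\min(\kappa_1-\kappa_-,\kappa_+-\kappa_2)$.

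Let $\Lambda_s=\Gamma s(s+1)/\nu$, and define the chain length $N$ as follows.

- In regime (D), $N$ is the least positive integer with $\Lambda_N\ge H_n$.
- In regime (S), $s_*$ is the least positive integer with $\Lambda_{s_*-1}\ge\log\{a_n^2(n/h_n)^{1/2}\}$. Then $N$ is the least positive integer with $\Lambda_N-\Lambda_{s_*}\ge\log\{(n/h_n)^{1/2}\}$.

In regime (S), the first logarithm is nonnegative by (A3.3), the second is positive, and their sum is $H_n$. Thus, in both regimes, $\Lambda_N=H_n+O(N)$ and $N=E_n/\Gamma+O(1)$. For $0\le s\le N$, put

$$
q'=\Big\lfloor\frac q{2N+4}\Big\rfloor,\qquad M_s=\Big\lceil\frac n{q'}(\log n)^3e^{2\Gamma s/\nu}\Big\rceil,\qquad D_s=q'M_s .
$$

Block $s$ consists of $q'$ groups of $M_s$ coordinates. For $s\ge1$, draw a unit vector $v_s$ on this block with independent uniform entries $\pm D_s^{-1/2}$.

There is one exception. In regime (S), block $s_*$ has $\lfloor p/4\rfloor$ groups. The vector $v_{s_*}$ has entries as above on $q'$ uniformly chosen groups, and is zero elsewhere.

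The vectors $v_s$ are independent parameters, shared by all subjects. For each subject, draw independent standard normal variables $g_0,\dots,g_N,\chi$ and standard normal vectors $\chi_0,\dots,\chi_N$. Set

$$
W_0=\kappa_1^{1/2}\chi_0,\qquad W_s=c_0(g_{s-1}+g_s)v_s+\kappa_1^{1/2}\chi_s\quad(s\ge1),\qquad Z=c_1g_N+(1-c_1^2)^{1/2}\chi .
$$

The covariance $V$ of $(v_1^\top W_1,\dots,v_N^\top W_N,Z)$ is tridiagonal and does not depend on the $v_s$. Its leading $N\times N$ block $V_N$ has diagonal entries $(\kappa_1+\kappa_2)/2$ and off-diagonal entries $c_0^2$. Hence the spectrum of $V_N$ lies in $[\kappa_1,\kappa_2]$. The last off-diagonal entry of $V$ is $c_0c_1$.

All remaining directions of $W=(W_0,\dots,W_N)$ are independent noise of variance $\kappa_1$. The covariance of $(W,Z)$ therefore has spectrum in a fixed compact subset of $(\kappa_-,\kappa_+)$.

Let $z$ be $c_0$ times the first column of $V^{-1}$. Given the $v_s$,

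$$
F:=E(g_0\mid W,Z)=\sum_{s=1}^Nz_sv_s^\top W_s+z_{N+1}Z .
$$

The conditional variance $\varsigma^2\le1$ does not depend on the $v_s$. We claim that

$$
|z_s|\le Ce^{-\Gamma s},\qquad|z_{N+1}|\ge ce^{-\Gamma'N}. \tag{S.5}
$$

The first bound is immediate for $s=1$. For $s\ge2$, the matrix $V^{-1}\{I-Q_{s-1}(V)\}$ is a polynomial of degree $s-2$ in $V$. Its $(s,1)$ entry vanishes, and (B.1) gives the bound.

For the second bound, the cofactor formula gives $|z_{N+1}|=c_1c_0^{2N}/\det V$. Moreover,

$$
\det V\le\det V_N=c_0^{2N}\,\frac{\sinh\{(N+1)\Gamma'\}}{\sinh\Gamma'}.
$$

**Step 2: the two priors.** Put $\rho=\min\{1/2,r_n(1+\zeta)\}$, and define $t>0$ by $2t|z_{N+1}|=\rho$. By (S.5),

$$
t\le Ca_ne^{-\zeta E_n/2}. \tag{S.6}
$$

In particular, $t/a_n$ tends to zero faster than any negative power of $\log n$. Draw a further parameter $\phi\sim N\{0,4t^2(\kappa_1D_0)^{-1}I\}$, and let

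$$
Y=\sigma tF+tz_{N+1}Z+\phi^\top W_0+\epsilon,
$$

where $\epsilon$ is an independent standard normal error. The coefficient of $Z$ is zero if $\sigma=-1$, and has modulus $\rho$ if $\sigma=1$.

We next realize this as a model (1.1). Fix an integer $J_0\ge2$ with $\kappa'=(J_0-\kappa_1)/(J_0-1)\le\kappa_2$. Append $J_0-1$ independent $N(0,\kappa')$ variables to each coordinate of $W$. Rotate the resulting vector by a fixed orthogonal matrix whose first column is constant. Every rotated coordinate has variance $1+o(1)$. Thus (A2.3) holds after standardization.

Assign each group to its own curve outside $\mathcal H$. The choices of $q'$ and $\lfloor p/4\rfloor$ leave enough such curves, and (A2.4) holds. For a group in block $s$, multiply its rotated coordinates by $(2J_0M_s)^{-1/2}$ and use them as scores $2,\dots,J_0M_s+1$.

Represent $Z$ by one member of $\mathcal H$: either a scalar equal to $Z$, or a curve with first score $Z/2$. Every unused $k$th score is independent $N(0,4^{-k})$, and every unused scalar is independent $N(0,1)$. All unused variables have coefficient zero. This construction does not depend on the parameters, and (A1) and (A2.1) hold.

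A group in block $s$ has squared coefficient norm at most $Ct^2e^{-2\Gamma s}/q'$. For $s\ge1$, this follows from (S.5). For $s=0$, it holds for all groups with prior probability tending to one, by a chi-squared tail bound and $M_0\ge(\log n)^3$. The corresponding regression function therefore satisfies

$$
\sum_kk^{2\delta}\eta_{jk}^2\le\frac{CM_s^\nu t^2e^{-2\Gamma s}}{q'}\le C\frac{t^2}{a_n^2}N^{\nu+1}(\log n)^{3\nu}=o(1).
$$

So, up to prior mass $o(1)$, the two priors are supported in $\mathcal M_n$, on $H_0$ and $H_a(\rho)$ respectively.

**Step 3: reduction to a graph.** Consider the auxiliary experiment that observes, for each subject, $W_1,\dots,W_N$, $Z$ and $\tilde Y=\sigma tg_0+\epsilon$. Given the parameters and the design, $\tilde Y\sim N(\sigma tF,1+t^2\varsigma^2)$.

In the original experiment, integrating out $\phi$ adds Gaussian noise with covariance

$$
\Omega=4t^2(\kappa_1D_0)^{-1}\mathbf W_0\mathbf W_0^\top .
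$$

Since $D_0/n\to\infty$, we have $\Omega\succeq t^2I$ with probability tending to one. On this event, the original responses can be simulated from the auxiliary data. One draws $\mathbf W_0$ and adds to $\tilde{\mathbf Y}$ both $tz_{N+1}\mathbf Z$ and independent $N(0,\Omega-t^2\varsigma^2I)$ noise. It therefore suffices to treat the auxiliary experiment.

We give the observer more information, in three ways.

- Reveal all $|g_{si}|$, and condition on them. With probability tending to one, $\max g_{si}^2\le4\log n$, which we now assume.
- Reveal the $g_{Ni}$. Then the $Z_i$ carry no further information.
- Split each entry of $W_s$ into two observed summands, with means $c_0g_{s-1,i}v_{sk}$ and $c_0g_{si}v_{sk}$, and independent noises of variance $\kappa_1/2$.

Except for block $s_*$ in regime (S), this is the setting of Lemma 3. Layer $s$ has $n$ vertices, with spins $\operatorname{sign}(g_{si})$. Block $s$ has $D_s$ vertices, with spins $\operatorname{sign}(v_{sk})$. Each of these is joined to all vertices of layers $s-1$ and $s$, by edges with $\mu_e^2\le C\log n/D_s$. A vertex $\star$ with spin $\sigma$ is joined to layer $0$, by edges with $\mu_e^2\le4t^2\log n$.

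From a given layer vertex, consider the two-edge moves through an adjacent block $s$ to a specified layer. Their total weight is at most

$$
nD_s(C\log n/D_s)^2\le e^{-2\Gamma s/\nu}/8 .
$$

There are at most four choices of block and destination layer at each move. A path between two layers must also cross every intervening block. Hence the paths that avoid $\star$ and lead from a given vertex of layer $s$ to layer $s'$ have total weight at most

$$
\sum_{r\ge0}(4/8)^r\,e^{-|\Lambda_s-\Lambda_{s'}|}=2e^{-|\Lambda_s-\Lambda_{s'}|}. \tag{S.7}
$$

**Step 4: regime (D).** Let $\sigma$ be uniform, and let $\partial$ be layer $N$. The total variation distance between the two data laws equals $E|E(\sigma\mid\text{data})|$. By Lemma 3 and (S.7), its square is at most

$$
w(\star,\partial)\le8nt^2(\log n)e^{-\Lambda_N}\le8(t/a_n)^2\log n\to0 .
$$

**Step 5: regime (S).** Fix $\sigma$, and let $\mathcal D$ be the data outside block $s_*$. Flipping $\sigma$ together with all $g_s$ and $v_s$ for $s<s_*$ preserves $\mathcal D$. The law of $\mathcal D$ is therefore free of $\sigma$.

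Let $P_\circ$ be the law under which $\mathcal D$ has this distribution and block $s_*$ is independent pure noise. It suffices to show that $\int(dP_\sigma/dP_\circ)^2\,dP_\circ\to1$ for each sign.

Let $v,v'$ be independent copies of $v_{s_*}$. Let $\mathcal V$ be the $2n$ vertices of layers $s_*-1$ and $s_*$. Given $\mathcal D$, draw $(\sigma_x)$ and $(\sigma'_x)$ independently from the conditional law of their spins. The usual formula for Gaussian location mixtures gives

$$
\int\Big(\frac{dP_\sigma}{dP_\circ}\Big)^2dP_\circ=Ee^{\lambda R},\qquad\lambda=\frac{2c_0^2}{\kappa_1}v^\top v',\qquad R=\sum_{x\in\mathcal V}g_x^2\sigma_x\sigma'_x, \tag{S.8}
$$

where $\lambda$ and $R$ are independent.

Apply Lemma 3 to the graph without block $s_*$, with $\partial$ consisting of $\star$ and layer $N$. By (S.6), (S.7) and the choices of $s_*$ and $N$,

$$
\sum_{x\in\mathcal V}w(x,\partial)\le8nt^2(\log n)e^{-\Lambda_{s_*-1}}+2ne^{-(\Lambda_N-\Lambda_{s_*})}\le3(nh_n)^{1/2},\qquad\sum_{\{x,y\}\subset\mathcal V}w(x,y)\le Cn .
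$$

For fixed $\lambda$, expand the product of the factors

$$
\exp(\lambda g_x^2\sigma_x\sigma'_x)=\cosh(\lambda g_x^2)\{1+\sigma_x\sigma'_x\tanh(\lambda g_x^2)\}.
$$

Each term involves $E(\sigma_U\sigma'_U)=E[\{E(\sigma_U\mid\mathcal D)\}^2]$ for some $U\subset\mathcal V$. With $\bar\lambda=4|\lambda|\log n$, Lemma 3 yields

$$
\begin{aligned}
E(e^{\lambda R}\mid\lambda)&\le e^{n\bar\lambda^2}\prod_{x\in\mathcal V}\{1+\bar\lambda w(x,\partial)\}\prod_{\{x,y\}\subset\mathcal V}\{1+\bar\lambda^2w(x,y)\}\\
&\le\exp\{C|\lambda|(nh_n)^{1/2}\log n+C\lambda^2n(\log n)^2\}.
\end{aligned} \tag{S.9}
$$

Let $O$ be the number of groups shared by the supports of $v$ and $v'$. If $O=0$, then $\lambda=0$. Given $O=r\ge1$, the variable $v^\top v'$ is a Rademacher sum with variance

$$
\upsilon_r=\frac r{q'D_{s_*}}\le\frac1{n(\log n)^3}.
$$

By the inequality of arithmetic and geometric means, the exponent in (S.9) is at most

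$$
\frac{(v^\top v')^2}{4\upsilon_r}+C\upsilon_rnh_n(\log n)^2\le\frac{(v^\top v')^2}{4\upsilon_r}+\frac{CNr\log p}{\log n}\le\frac{(v^\top v')^2}{4\upsilon_r}+\frac r4\log p .
$$

A Rademacher sum of variance $\upsilon_r$ satisfies $E\exp\{(v^\top v')^2/(4\upsilon_r)\}\le\sqrt2$. Also, $P(O\ge r)\le(q^2/\lfloor p/4\rfloor)^r$. Since $q\le n$ and $p\ge n^3$, the quantity (S.8) is at most

$$
1+\sqrt2\sum_{r\ge1}(5n^2p^{-3/4})^r=1+o(1).
$$

In both regimes, the two data laws are thus at total variation distance $o(1)$. Every test therefore has risk at least $1-o(1)$. ∎

### S4. Proof of Theorem 4

Here

$$
\log a_n=(\delta+1)\tau(\log n)^{1/2}+o(1),\qquad E_n=\{(\delta+1)\tau_*+o(1)\}(\log n)^{1/2},
$$

and (A3) holds. For small enough $\zeta$, it follows that $r_n(1-\zeta)\to0$ if $\tau<\tau_*$, and $r_n(1+\zeta)\to\infty$ if $\tau>\tau_*$.

**Part 1.** Let $M=\lfloor n^{1/(2\delta+2)}\rfloor$. Take independent Gaussian scores and standard normal errors. In each of $q$ curves, give the first $M$ scores variance $1/(2M)$ and standardized coefficients $\pm n^{-1/2}/2$. Fill in the remaining variables as in Section S3.

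All these models belong to $\mathcal M_n$. Two that differ in one sign have Kullback–Leibler divergence $1/2$. Assouad's lemma gives a minimax risk of at least

$$
cqM/n\ge c\exp\{\tau(\log n)^{1/2}\}\to\infty .
$$

**Part 2.** By Lemma 1, a predictor of strength at least $\rho$ has a coefficient bounded away from zero. Conversely, its strength is at least the modulus of each of its coefficients. The claims follow from Theorems 2 and 3.

**Part 3.** Suppose that $\tau<\tau_D$. In regime (D), $\hat\psi$ is consistent in sup-norm. By Lemma 1, thresholding it at a small constant recovers the relevant set.

In regime (S), split the sample in half. On the first half, use only the initial least squares fits. By Step 2 of Section S2, their $\ell_2$-errors are at most $C(1+\bar a)$ for all $T$ containing the relevant set. Apply rule (vi) to these fits with the $\ell_2$-norm. As in Step 5 of that section, the chosen fit has $\ell_2$-error at most $3C(1+\bar a)$.

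This fit vanishes outside its candidate $\hat S$. Hence $\hat S$ misses at most $q_1=\lceil(1+\bar a)^2\log n\rceil=n^{o(1)}$ relevant predictors.

On the second half, run Algorithm 1 tuned with $h_n=1$, using the candidates $\hat S\cup S_1$ with $|S_1|\le q_1$. A union of two candidates still has at most $2q$ predictors of each kind. Both $\log p$ and the logarithm of the number of unions are $n^{o(1)}$. The proof of Theorem 1 therefore applies with $h_n=1$. It gives sup-norm consistency, and thresholding completes the selection.

Now suppose that $\tau>\tau_D$. Use the construction of Section S3 for regime (D), with one tested curve and $\rho=1/2$. In regime (S), add independent irrelevant predictors.

Give the unused first score of every curve assigned to a group the standardized coefficient $1/4$. This preserves (A2.2) and adds only a known term to the response. Every relevant predictor now has strength at least $1/4$. The two priors have different relevant sets, while their data laws remain at total variation distance $o(1)$. Every selector thus errs with probability at least $1/2-o(1)$ under one of them. ∎
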